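# Learning Bayesian Networks under an Arbitrary Ordering: Uniform Guarantees for the Regularized Cholesky Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a Bayesian network by a Gaussian likelihood with a non-convex penalty on the Cholesky factor of the inverse covariance matrix. Dallakyan and Pourahmadi bounded the error of its stationary points when the ordering of the variables is known, and left the unknown-order case open. We prove an oracle inequality that holds for all $p!$ orderings simultaneously, at the usual penalty level and without conditions on degrees or signal strength. It covers the output of cyclic coordinate descent whenever $\log p=o(n)$. For Gaussian data it covers all stationary points up to the sharp threshold $p/n=1$. At the true ordering it gives the minimax rate. We also determine the cost of a wrong ordering. For networks with $s\ge p$ edges and $p\ge n$, the error per node vanishes uniformly over networks and orderings if and only if $s/p=(n/\log p)^{o(1)}$.

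## 1 Introduction

Bayesian networks (BNs) describe the dependence among $p$ variables by a directed acyclic graph (DAG). The graph is usually learned by testing conditional independencies [2] or by optimizing a score [3]. Order-based methods [4] search over orderings of the variables, which makes acyclicity automatic. For Gaussian data, the ARCS algorithm [5] and the Relaxed Regularized Cholesky Factor (RRCF) algorithm of Dallakyan and Pourahmadi [1] combine such a search with a non-convex penalized fit of a Cholesky factor.

The main theorem of [1] concerns this fit when a true ordering is known. Suppose the DAG has $s$ edges, $(s+p)\log p=o(n)$, and the penalty is not too concave. Then [1, Theorem 2] states that every stationary point has Frobenius error

$$O_p\Big(\sqrt{(s+p)\log p/n}\Big).\tag{1}$$

Consistency for an unknown ordering is posed there as an open problem.

For a given ordering, Verzelen [6] obtained oracle inequalities and minimax rates by exhaustive model search, and noted that a bad ordering can destroy sparsity. Convex estimators are analyzed in [7], [8], and Bayesian ones in [9]. For an unknown ordering, van de Geer and Bühlmann [10] treat the global $\ell_0$-penalized optimum under degree and signal conditions on all orderings. The closest work to ours is by Aragam, Amini and Zhou [11], who control global minimizers of penalized least squares uniformly over orderings. Their conditions involve the largest in-degree over all orderings, which can be of order $p$ even for a binary tree. More recently, [12] studies global minimizers when $n\gtrsim p^4$, and [13] bounds the objective value of coordinatewise minima when $n\gtrsim p^2$. In regression, local solutions of non-convex programs have been controlled through side constraints [14], sparsity or path conditions [15], [16], and warm starts [17].

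We strengthen (1) in three directions.

First, we prove an oracle inequality for all orderings on one event (Theorem 1). The ordering may therefore be chosen from the data in any way, and its Cholesky factor may be dense. At the true ordering, the term $p\log p$ in (1) becomes $p$, and the restriction on concavity disappears.

Second, we locate the range in which all stationary points are accurate (Theorem 2). For Gaussian data it extends from $p\log p=o(n)$ to $p/n\le 1-o(1)$, and it ends there. Coordinate descent remains accurate beyond it.

Third, we find the error under the worst ordering in terms of $s$ alone, up to constants in the exponent (Theorem 3). To our knowledge, this is the first characterization of when a sparse Cholesky estimator is consistent regardless of the ordering.

Section 2 reviews Gaussian BNs. Sections 3 and 4 describe the score and the algorithm. Section 5 states the results, and Section 6 concludes. Proofs are in the Supplementary.

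## 2 Bayesian Networks

A random vector $X\in\mathbb R^p$ is a BN on a DAG $\mathcal G$ if its density is the product of the conditional densities of the nodes given their parents. An ordering is topological if parents precede their children.

### 2.1 Gaussian BN and Structural Equation Models

A centered Gaussian BN can be written as $X=BX+\varepsilon$ with $\varepsilon\sim N(0,\Omega)$. Here $\Omega$ is diagonal and the support of $B$ is the edge set.

Let $\Sigma=\operatorname{cov}(X)$. For an ordering $\pi$ with permutation matrix $P_\pi$, put $\Sigma_\pi=P_\pi\Sigma P_\pi^\top$. Let $\mathcal L_p$ be the set of lower triangular matrices with positive diagonal. There is a unique $L_\pi\in\mathcal L_p$ with

$$\Sigma_\pi^{-1}=L_\pi^\top L_\pi .$$

Every $L_\pi$ defines a DAG that represents the same distribution, and we write $s_\pi$ for its number of edges. For a topological ordering $\pi_0$ of $\mathcal G$, the factor is $\Omega^{-1/2}(I-B)$ with rows and columns permuted. We set $s=s_{\pi_0}$.

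Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.

## 3 The Score Function

Let $\mathbf X\in\mathbb R^{n\times p}$, $p\ge2$, contain $n$ independent copies of $X$, and let $S=\mathbf X^\top\mathbf X/n$. The regularized Cholesky score [5], [1] is

$$Q_\pi(L)=\operatorname{tr}(LP_\pi SP_\pi^\top L^\top)-2\sum_i\log L_{ii}+\sum_{l<i}\rho(L_{il}),\qquad L\in\mathcal L_p .$$

The main example of $\rho$ is the minimax concave penalty (MCP) [18], for which $\rho'(y)=(\lambda-y/\gamma)_+$ when $y>0$. With this penalty, Gaussian data and $p>n$, the score is almost surely unbounded below, since the last variable can be fitted exactly. We therefore work with local solutions.

The permutation step of RRCF aims to minimize $\operatorname{tr}(LPSP^\top L^\top)$ over $P$ for the current $L$. Even with perfect information, this step need not correct an ordering.

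**Proposition 1.** *For every $\pi$, the matrix $P_\pi$ minimizes $\operatorname{tr}(L_\pi P\Sigma P^\top L_\pi^\top)$ over permutation matrices $P$.*

Indeed, the matrix inside the trace is positive definite with determinant one. Its trace is thus at least $p$, which is the value at $P=P_\pi$. For this reason we seek guarantees that assume nothing about the ordering returned by the search.

## 4 A Minimization Algorithm

The score separates over rows. For row $i$, put $j=\pi(i)$ and $A=\{\pi(1),\dots,\pi(i-1)\}$. In the original labels, the row is a vector $x\in\mathbb R^p$ supported on $A\cup\{j\}$ with $x_j>0$. It contributes

$$h(x)=x^\top Sx-2\log x_j+\sum_{l\in A}\rho(x_l).$$

We use the cyclic scheme of [1], with exact coordinate updates and the identity as starting point.

**Algorithm 1** (cyclic coordinate descent with tolerance $\epsilon$). For each row:

1. Set $x=e_j$.
2. Sweep: for each $l\in A$ in turn, and last for $l=j$, replace $x_l$ by a minimizer of $h$ in that coordinate.
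3. Return $x$ if the sweep moved it by at most $\epsilon$ in Euclidean norm. Otherwise repeat step 2.

## 5 Statistical Properties

We work under the following assumptions.

- **A1** *Sub-Gaussian tails:* $E\exp(v^\top X)\le\exp(\sigma^2\|v\|^2/2)$ for all $v\in\mathbb R^p$.
- **A2** *Bounded eigenvalues:* the eigenvalues of $\Sigma$ lie in $[\kappa^{-2},\kappa^2]$. Equivalently, the singular values of every $L_\pi$ lie in $[\kappa^{-1},\kappa]$.
- **A3** *Penalty:* $\rho$ is even and continuous, and $\rho(0)=0$. It is differentiable on $(0,\infty)$ with $0\le\rho'\le\lambda$, and $\rho'\ge\lambda/2$ on $(0,a\lambda]$ for some $a\in(0,1]$.
- **A4** *Tuning:* for some $m\in[0,p-1]$,
$$C_0\mu\le\lambda\le(m+1)^{-1/2},\qquad\text{where }\ \mu^2=\frac1n\log\frac{ep}{m+1}.$$

The positive constants $c,C,C_0,C_1,\dots$ depend only on $(\sigma,\kappa,a)$. The constant $C_0$ is sufficiently large, and the others do not depend on it. Asymptotic statements refer to $p\to\infty$.

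A Gaussian BN satisfying A2 satisfies A1 with $\sigma=\kappa$. Assumption A3 covers the lasso, SCAD, and MCP with any fixed $\gamma>0$, for which $a=\min(1,\gamma/2)$. The default $m=0$ in A4 allows the usual level $\lambda\asymp\sqrt{\log p/n}$.

Put $\partial\rho(y)=\{\rho'(y)\}$ for $y\ne0$, and $\partial\rho(0)=[-\lambda,\lambda]$. A matrix is a *stationary point* of $Q_\pi$ if each row satisfies

$$(Sx)_j=1/x_j,\qquad 2(Sx)_l+g_l=\xi_l,\quad g_l\in\partial\rho(x_l)\quad(l\in A),\tag{2}$$

with $\xi=0$. Local minimizers are stationary. We call $\hat L$ a *regular fit* for $\pi$ if it is either

- an output of Algorithm 1 with $\epsilon\le(C_0\sqrt{n+p})^{-1}$, or
- a stationary point whose rows have norm at most $R=4\kappa^2$.

Theorem 2 shows when the norm condition holds automatically.

A fit gives the precision matrix $\hat\Theta=P_\pi^\top\hat L^\top\hat LP_\pi$. Let $\hat\Theta_\kappa$ be $\hat\Theta$ with its eigenvalues capped at $\kappa^2$. Let $\mathrm{KL}(\hat\Theta)$ be the Kullback–Leibler divergence $\mathrm{KL}(N(0,\Sigma)\,\|\,N(0,\hat\Theta^{-1}))$.

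### 5.1 All Orderings Simultaneously

Define

$$H_\lambda(\pi)=\sum_{l<i}\min\{\lambda^2,(L_\pi)_{il}^2\}\le\lambda^2s_\pi,\qquad V=\sum_j(S_{jj}-\Sigma_{jj})^2 .$$

The variable $V$ does not depend on the ordering, and $EV\le Cp/n$ by A1.

**Theorem 1.** *Under A1–A4 there is an event $\mathcal E$, of probability at least $1-p^{-2}$, on which every ordering $\pi$ and every regular fit $\hat L$ for $\pi$ satisfy*

$$\|\hat L-L_\pi\|_F^2\le C\{H_\lambda(\pi)+pm\lambda^2+V\}.\tag{3}$$

*Moreover, with $\Delta=\|\hat L-L_\pi\|_F$,*

$$c\Delta^2\le\mathrm{KL}(\hat\Theta)\le C\Delta^2,\qquad\|\hat\Theta_\kappa-\Sigma^{-1}\|_F\le2\kappa\Delta,\qquad\|\hat\Theta-\Sigma^{-1}\|_F\le(2\kappa+\Delta)\Delta.\tag{4}$$

The proof needs no union bound over orderings. It rests on a bound for the bilinear form $u^\top(S-\Sigma)v$ that is invariant under relabeling, and this bound is applied at the fitted row rather than at the possibly dense true row.

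**Theorem 2.** *Assume A1–A4.*

*(a) On $\mathcal E$, every $Q_\pi$ has a local minimizer that is a regular fit. If $\rho(y)+y^2/(2\gamma)$ is convex for some $\gamma\ge3\kappa^2/4$, then Algorithm 1 stops within $1+30\kappa^4/\epsilon^2$ sweeps per row.*

*(b) If $n\ge C_0p$, then on $\mathcal E$ every stationary point of every $Q_\pi$ is a regular fit. For Gaussian data it suffices that*

$$\frac pn\le1-\frac1{2\sqrt{\log(ep/(m+1))}},$$

*outside a further event of probability at most $\exp\{-(n-p)^2/(32n)\}$.*

*(c) Let the data be Gaussian, let $\rho$ be MCP with fixed $\gamma$, and let $m=0$. Suppose $(p-n)/(\lambda\sqrt n)\to+\infty$. For any non-random ordering $\pi$, with probability tending to one $Q_\pi$ has a local minimizer $\hat L$, which can be chosen so that $p^{-1}\|\hat L-L_\pi\|_F^2\to\infty$ in probability.*

For $\lambda\asymp\sqrt{\log p/n}$, part (c) applies as soon as $p-n\gg\sqrt{\log p}$. Thus $p/n=1$ is the threshold for a statement about all stationary points.

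**Corollary 1.** *Assume A1–A3, $\log p=o(n)$ and $\lambda=C_0\sqrt{\log(ep)/n}$. Let $\hat\pi$ be any data-dependent ordering. Let $\hat L$ be a regular fit for $\hat\pi$, or any stationary point if a condition of Theorem 2(b) holds. Then*

$$\|\hat L-L_{\hat\pi}\|_F+\|\hat\Theta_\kappa-\Sigma^{-1}\|_F=O_p\Big(\sqrt{\frac{p+s_{\hat\pi}\log p}{n}}\Big).$$

*If instead $\hat\pi=\pi_0$, and A4 holds with $m=s/p$ and $\lambda=C_0\mu$, the bound is $O_p(r_n)$, where*

$$r_n^2=\frac1n\Big\{p+s\log\frac{ep^2}{s+p}\Big\}.$$

*Whenever the rate is bounded, it also holds for $\hat\Theta$.*

This follows directly from Theorems 1 and 2 and Markov's inequality for $V$. The scaling of [1] implies $n\ge C_0p$ eventually. So under A1, Corollary 1 contains (1), and it gains a factor $\sqrt{\log p}$ when $s\le p/\log p$.

The rate $r_n$ is optimal. Lower bounds of this type are due to Verzelen [6], and we include one for our parameter class.

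**Proposition 2.** *Let $\kappa>1$, $1\le s\le p(p-1)/2$ and $n\ge(s/p+\log p)\log(p^2/s)$. Fix $\pi_0$. For every estimator $\hat L$ there is a Gaussian BN satisfying A2, with $s_{\pi_0}\le s$, under which $P(\|\hat L-L_{\pi_0}\|_F\ge cr_n)\ge c$.*

Assumption A1 is stronger than the marginal sub-Gaussian condition in [1]. Some strengthening is necessary, because (1) itself fails under marginal tails alone.

**Proposition 3.** *There are distributions with $\Sigma=I$ and uniformly sub-Gaussian marginals, and sample sizes with $p\log p=o(n)$, for which the following holds. For the natural ordering and MCP with any $\gamma$ and any $\lambda\ge C\sqrt{\log p/n}$, the set of local minimizers of the score is unbounded with probability tending to one.*

### 5.2 The Cost of a Wrong Ordering

For a poor ordering, $s_\pi$ may be of order $p^2$. The quantity $H_\lambda(\pi)$ can nevertheless be bounded through the sparsity of the true network. Put

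$$\bar d=1+\frac sp,\qquad\ell=\log\frac1\lambda,\qquad\psi=\frac{\ell}{\log\bar d+\sqrt\ell}.$$

**Theorem 3.** *Assume A3 and A4 with $m=0$, and let $\lambda$ be below a sufficiently small constant.*

*(a) Under A1 and A2, on $\mathcal E$, every ordering and every regular fit satisfy*

$$p^{-1}\|\hat L-L_\pi\|_F^2\le Ce^{-c\psi}.$$

*If every node of the true DAG has at most $d$ neighbors, the bound $C\lambda^{c/\log(d+2)}$ also holds.*

*(b) Let $\kappa>1$, $s\ge p$ and $p\ge\lambda^{-2}$. There are a Gaussian BN satisfying A2, with at most $s$ edges, and an ordering $\pi$ such that, on $\mathcal E$, every regular fit for $\pi$ satisfies*

$$p^{-1}\|\hat L-L_\pi\|_F^2\ge ce^{-C\psi}.$$

By (4), both parts also hold for $p^{-1}\mathrm{KL}(\hat\Theta)$, a loss whose target does not depend on the ordering. Part (a) also holds for $p^{-1}\|\hat\Theta_\kappa-\Sigma^{-1}\|_F^2$.

Take $\lambda=C_0\mu\to0$ and $s\ge p\ge n$. Then $\psi\to\infty$ exactly when $\log\bar d=o(\ell)$. Hence the error per node vanishes uniformly over networks and orderings **if and only if**

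$$s/p=(n/\log p)^{o(1)}.$$

In particular, bounded average degree and $\log p=o(n)$ suffice, whatever the permutation search returns and even if the network has hubs. At the true ordering, the much weaker condition $s/p=o(n/\log p)$ suffices.

Part (a) builds on polynomial approximation of inverses [19] and on expansions of triangular factors by repeated truncation [20], [21]. Hubs are the additional difficulty, because deleting them can destroy the conditioning. We treat the deletion as a low-rank perturbation in the Schatten 4-norm.

## 6 Conclusion

Local solutions of the regularized Cholesky score obey one oracle inequality for all orderings. This gives the minimax rate at the true ordering. It also answers the unknown-order question of [1] for the estimation of the distribution, with a necessary and sufficient condition for consistency under an arbitrary ordering.

These results do not assert that a permutation search recovers the true DAG. The exact constant in the exponent of Theorem 3 remains open, as does the behavior of stationary points in the window between Theorem 2(b) and (c).

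---

# Supplementary: Proofs

Write $W=S-\Sigma$ and

$$\delta_k^2=\frac{k\log(ep/k)}n,\qquad\omega(u)=\mu(\|u\|_1+\sqrt m\,\|u\|).$$

The quantity $\delta_k$ increases on $[1,p]$. Assumption A4 implies $n^{-1/2}\le\mu\le\lambda/C_0$ and $\sqrt{m+1}\,\mu\le1/C_0$, so $n\ge C_0^2$.

In the row of node $j$, we write $x'=x-x_je_j$. We denote by $x^*$ the corresponding row of $L_\pi$. Since $\Sigma_\pi L_\pi^\top=L_\pi^{-1}$ is lower triangular,

$$(\Sigma x^*)_A=0,\qquad(\Sigma x^*)_j=1/x_j^*,\qquad\|x^*\|\le\kappa.\tag{5}$$

## Proof of Theorem 1

We use three lemmas. The first is a standard covering argument of the kind used in [22].

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-p^{-2}$ on which, for all $u,v\in\mathbb R^p$ and $k=1,\dots,p$,*

$$|u^\top Wv|\le C(\delta_k+\delta_k^2)\Big(\|u\|+\frac{\|u\|_1}{\sqrt k}\Big)\Big(\|v\|+\frac{\|v\|_1}{\sqrt k}\Big),\tag{6}$$

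$$|u^\top Wv|\le C\{\omega(u)\|v\|+\|u\|\omega(v)+\omega(u)\omega(v)\}.\tag{7}$$

*Proof.* For fixed unit vectors, $(u^\top X)(v^\top X)$ is sub-exponential. Bernstein's inequality [23] gives

$$P\{|u^\top Wv|>C(\sqrt{y/n}+y/n)\}\le2e^{-y}.$$

On each support of size $k$, take a $1/4$-net of the unit sphere with at most $9^k$ points. There are at most $(9ep/k)^{2k}\le e^{7n\delta_k^2}$ pairs of net points. The supremum over $k$-sparse unit vectors is at most twice the maximum over these pairs. Take $y=11n\delta_k^2$ and sum over $k$. With probability at least $1-2p(ep)^{-4}$, this supremum is at most $C(\delta_k+\delta_k^2)$ for every $k$.

Split an arbitrary $u$ into blocks of $k$ coordinates, in decreasing order of magnitude. The norms of the blocks sum to at most $\|u\|+\|u\|_1/\sqrt k$. Doing the same for $v$ proves (6).

For (7), take unit vectors with $\omega(u)\le\omega(v)$. Put $\eta=\min\{\omega(u),1\}$, so that $m+1\le\eta^2/\mu^2\le4p$. The integer $k=\min\{p,\lceil\eta^2/\mu^2\rceil\}$ satisfies $k\ge m+1$ and $\eta/2\le\sqrt k\,\mu\le\sqrt2\,\eta$. Hence $\delta_k\le\sqrt2\,\eta$, and (6) is at most $C\omega(u)\omega(v)/\eta$. This proves (7). ∎

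We now work on $\mathcal E$. Taking $k=1$ and $k=p$ in (6), and using $\delta_1\le1/C_0$, we obtain

$$|W_{ll}|\le C\delta_1,\qquad\tfrac56\kappa^{-2}\le S_{ll}\le2\kappa^2,\qquad\|W\|\le C(\sqrt{p/n}+p/n).\tag{8}$$

**Lemma 2.** *Fix any row of any ordering. Let $T=\{l\in A:|x_l^*|>\lambda\}$ and $H=\sum_{l\in A}\min\{\lambda^2,(x_l^*)^2\}$. If $\|x\|\le R$ and (2) holds with $\|\xi\|_\infty\le\mu$, then*

$$\|x-x^*\|^2+\lambda\|x_{A\setminus T}\|_1\le C_1(H+m\lambda^2+W_{jj}^2).$$

*Proof.* Treating the cases $|x_l|\le a\lambda$ and $|x_l|>a\lambda$ separately, A3 gives

$$g_lx_l\ge0,\qquad\lambda|x_l|\le2g_lx_l+x_l^2/a.\tag{9}$$

Multiplying (2) by $x$ gives

$$2x^\top Sx+g^\top x'=2+\xi^\top x'.\tag{10}$$

Therefore $\lambda\|x'\|_1\le4+2\mu\|x'\|_1+R^2/a$, and so $\lambda\|x'\|_1\le C$. For large $C_0$, we thus have $\omega(x')\le1$ and $\omega(e_j)\le1$.

Let $\bar x$ be the restriction of $x^*$ to $T\cup\{j\}$. Put

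$$u=x-\bar x,\qquad k=|T|,\qquad b=\|x_{A\setminus T}\|_1,\qquad G=\sum_{l\in A\setminus T}g_lx_l .$$

Then $H=k\lambda^2+\|x^*-\bar x\|^2$. Since $u_j=x_j-x_j^*$, equations (2) and (5) give

$$u^\top(Sx-\Sigma x^*)=u_j(1/x_j-1/x_j^*)+\tfrac12(\xi-g)^\top u'\le\tfrac12\{\mu\|u'\|_1+\lambda\sqrt k\,\|u\|-G\}.$$

The left side equals $u^\top\Sigma u+u^\top\Sigma(\bar x-x^*)+u^\top Wx$. By (9), $\lambda b\le2G+\|u\|^2/a$. It follows that

$$c(\|u\|^2+\lambda b)\le\kappa^{-2}\|u\|^2+\tfrac12G\le C\sqrt H\,\|u\|+\omega(u')+|u^\top Wx|.\tag{11}$$

To bound the last term, write

$$u^\top Wx=u_jx_jW_{jj}+u_je_j^\top Wx'+x_je_j^\top Wu'+u'^\top Wx'.$$

For every $v$ we have $\omega(e_j)\|v\|\le\omega(v)$, so (7) gives $|e_j^\top Wv|\le C\omega(v)$. Apply this to the two middle terms, and apply (7) with $\omega(x')\le1$ to the last. This yields

$$|u^\top Wx|\le R|W_{jj}|\,\|u\|+C\{\omega(u')+\|u\|\omega(x')\}.$$

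Furthermore, $\|u\|\le R+\kappa$ and

$$\omega(u')\le\mu\{(\sqrt k+\sqrt m)\|u\|+b\},\qquad\omega(x')\le\mu\{(\sqrt k+\sqrt m)R+b\}.$$

Substitution in (11) gives

$$c(\|u\|^2+\lambda b)\le C(H+m\lambda^2+W_{jj}^2)^{1/2}\|u\|+C\mu b .$$

For large $C_0$ the last term is at most $c\lambda b/2$. Hence $\|u\|^2+\lambda b\le C(H+m\lambda^2+W_{jj}^2)$. Finally, $\|x-x^*\|\le\|u\|+\sqrt H$. ∎

**Lemma 3.** *For any row of any ordering, let $\mathcal K=\{x:h(x)\le2\kappa^2,\ x_j\le R\}$. Every $x\in\mathcal K$ satisfies $\|x\|<R$ and $x_j\ge e^{-\kappa^2}$. All iterates of Algorithm 1 lie in $\mathcal K$.*

*Proof.* Let $x\in\mathcal K$. The lower bound on $x_j$ follows from $h(x)\ge-2\log x_j$. Also,

$$x^\top Sx+\sum_{l\in A}\rho(x_l)\le2\kappa^2+2\log R\le5\kappa^2 .$$

By A3, $\rho(y)\ge\frac\lambda2\min(|y|,a\lambda)$. So the entries of $x'$ of size at most $a\lambda$ have $\ell_1$-norm at most $C/\lambda$, and there are at most $C/\lambda^2$ other entries. Thus $\|x'\|_1\le C(1+\|x\|)/\lambda$ and $\omega(x)\le C(1+\|x\|)/C_0$. For large $C_0$, (7) gives $|x^\top Wx|\le(1+\|x\|^2)/(2\kappa^2)$. Hence

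$$\kappa^{-2}\|x\|^2\le5\kappa^2+(1+\|x\|^2)/(2\kappa^2),$$

that is, $\|x\|^2\le10\kappa^4+1<R^2$.

By (8), $e_j\in\mathcal K$. An off-diagonal update preserves $x_j$ and does not increase $h$. Since $h$ is convex in $x_j$, we have $h\le2\kappa^2$ along the whole segment of a diagonal update. If that update ended with $x_j>R$, the segment would contain a point of $\mathcal K$ with $x_j=R$. This contradicts $\|x\|<R$. ∎

We can now prove the theorem. Let $x$ be a row returned by Algorithm 1. Its diagonal entry was updated last, so $(Sx)_j=1/x_j$. Let $y$ be the iterate just after the last update of $l\in A$. Then $y_l=x_l$, $\|x-y\|\le\epsilon$, and $2(Sy)_l+g_l=0$ for some $g_l\in\partial\rho(x_l)$. By (8),

$$|2(Sx)_l+g_l|\le2\sqrt{S_{ll}\|S\|}\,\epsilon\le C\sqrt{1+p/n}\,\epsilon\le n^{-1/2}\le\mu .$$

By Lemma 3, $\|x\|\le R$. Lemma 2 therefore applies to each row of each regular fit, and summing over rows proves (3).

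For (4), put $U=\hat LL_\pi^{-1}$. Then

$$2\,\mathrm{KL}(\hat\Theta)=\|U-I\|_F^2+2\sum_i(U_{ii}-1-\log U_{ii}).$$

We have $\kappa^{-1}\Delta\le\|U-I\|_F\le\kappa\Delta$ and $0\le y-1-\log y\le(y-1)^2/y$. The first claim follows once $\hat L_{ii}\ge c$. For outputs of the algorithm, this is in Lemma 3. For stationary points, (10) gives $x^\top Sx\le1$, so $1/x_j=(Sx)_j\le\sqrt{S_{jj}}$.

Expanding $\hat L^\top\hat L-L_\pi^\top L_\pi$ gives the bound for $\hat\Theta$. Finally, capping the singular values of $\hat L$ at $\kappa$ is the Frobenius projection onto a convex set containing $L_\pi$. The projected matrix is within $\Delta$ of $L_\pi$, and both have spectral norm at most $\kappa$. This gives the bound for $\hat\Theta_\kappa$. ∎

## Proof of Theorem 2

**(a)** By Lemma 3, $\mathcal K$ is non-empty and compact. A minimizer of $h$ on $\mathcal K$ minimizes $h$ on $\{x_j\le R\}$ and has $\|x\|<R$. It is therefore a local minimizer. Assembling the rows gives a regular fit.

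Under the convexity condition, (8) shows that $h$ is strongly convex in each coordinate, with modulus at least $\frac53\kappa^{-2}-1/\gamma\ge\frac13\kappa^{-2}$. Each sweep before the last thus lowers $h$ by at least $\epsilon^2/(6\kappa^2)$. On $\mathcal K$, the total decrease is at most $2\kappa^2+2\log R\le5\kappa^2$.

**(b)** By (9) and (10), any stationary row satisfies

$$x^\top Sx\le1,\qquad\lambda\|x'\|_1\le4+\|x\|^2/a.\tag{12}$$

Suppose $\|x\|>R$. We show that $|x^\top Wx|\le\|x\|^2/(2\kappa^2)$. This implies $\|x\|^2\le2\kappa^2$, a contradiction. If $n\ge C_0p$, the inequality follows from (8).

For Gaussian data we use the following bound [24]: the smallest singular value of a standard Gaussian $n\times p$ matrix is at least $\sqrt n-\sqrt p-y$, with probability at least $1-e^{-y^2/2}$. With $y=(n-p)/(4\sqrt n)$, it gives

$$\lambda_{\min}(S)^{1/2}\ge\frac{1-p/n}{4\kappa}\ge\frac1{8\kappa\sqrt n\,\mu}.$$

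So (12) gives $\|x\|\le8\kappa\sqrt n\,\lambda/C_0$. Since $\|x\|>4$ and $n\ge C_0^2$, it also gives

$$\|x\|_1\le\|x\|+\frac{2\|x\|^2}{a\lambda}\le\frac{C\sqrt n}{C_0}\|x\|.$$

Take $k=\min\{p,\lfloor n/C_0\rfloor\}$. For large $C_0$ we have $\|x\|_1\le\sqrt k\,\|x\|$. Since $p\le n$, we have $\delta_k^2\le\log(eC_0)/C_0$. The required inequality now follows from (6).

**(c)** Relabel so that $\pi$ is the identity. Put $K=\{1,\dots,n-1\}$ and $q=p-n+1$. Write $\mathbf X_{K^c}=\mathbf X_K\Gamma+\mathbf E$, where $\mathbf E$ is independent of $\mathbf X_K$. The rows of $\mathbf E$ are independent $N(0,\Sigma')$ vectors, and the Schur complement $\Sigma'$ satisfies A2.

Let $r\in\mathbb R^n$ be a unit vector, determined by $\mathbf X_K$, that is orthogonal to its columns. For $l\ge n$, decompose

$$\mathbf X_l=\mathbf X_K\beta_l+z_lr .$$

Given $\mathbf X_K$, the vector $z=\mathbf E^\top r$ is $N(0,\Sigma')$ and is independent of the $\beta_l$. Each $\beta_l$ is conditionally Gaussian with covariance $\Sigma'_{ll}(\mathbf X_K^\top\mathbf X_K)^{-1}$. Let $j$ minimize $|z_l|$. We claim that

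$$|z_j|=O_p(1/q),\qquad\max_{i\in K}|\beta_{ji}|^{-1}=O_p(n),\qquad P\Big(\max_l|z_l|>2\kappa\sqrt{\log p}\Big)\le\frac2p.\tag{13}$$

The last statement is a union bound.

For the first, represent $z$ as $\tilde z+\kappa^{-1}\zeta$, with $\zeta$ standard Gaussian and independent of $\tilde z$. With probability at least $1-2/M^2$, at least half of the coordinates satisfy $|\tilde z_l|\le M\kappa$. Conditioning on $\tilde z$ gives $P(|z_j|>y)\le2/M^2+e^{-c_Mqy}$ for $y\le1$, with some $c_M>0$.

For the second, let $d_i$ be the distance from $\mathbf X_i$ to the span of the other columns of $\mathbf X_K$. This span has codimension two, so $Ed_i^2\le2\kappa^2$. Given $(\mathbf X_K,z)$, the variable $\beta_{ji}$ is Gaussian with standard deviation at least $1/(\kappa d_i)$. Thus $P(\min_i|\beta_{ji}|\le y)\le\sqrt2\,\kappa^2ny$, which proves (13).

Extend $\beta_j$ by zeros, and take as row $j$

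$$x=\sqrt n\,(e_j-\beta_j)/|z_j|.$$

Then $\mathbf Xx=\operatorname{sign}(z_j)\sqrt n\,r$. Hence $(Sx)_K=0$, $(Sx)_j=1/x_j$, and $|(Sx)_l|=|z_l|/\sqrt n$ for $n\le l<j$. By (13) and the hypothesis on $p-n$, with probability tending to one,

$$\min_{i\in K}|x_i|>\gamma\lambda,\qquad2|(Sx)_l|<\lambda\quad(n\le l<j).$$

The penalty is then locally constant in the coordinates in $K$. The unpenalized part of $h$ is convex, so for small $v$,

$$h(x+v)-h(x)\ge\sum_{n\le l<j}\{2(Sx)_lv_l+\rho(v_l)\}\ge0,$$

because $\rho(y)/|y|\to\lambda$ as $y\to0$. Thus $x$ is a local minimizer of $h$. Take the other rows from part (a).

Finally, $x_j^*\le\kappa$, while $nq\ge p$ gives $x_j^2/p\ge q/(qz_j)^2$. By (13), this tends to infinity in probability. ∎

## Proof of Proposition 2

Relabel so that $\pi_0$ is the identity. Since $p^2/s\ge2$, it suffices to obtain the squared rates $p/n$ and $s\log(p^2/s)/n$ separately.

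For the first, take $L=\operatorname{diag}(1+\tau b_i)$ with $b\in\{0,1\}^p$ and $\tau=\min(\kappa-1,1/2)/\sqrt n$. Neighboring laws of the sample have divergence at most $n\tau^2\le1/4$. Assouad's lemma [25] gives a squared risk of at least $cp\tau^2$. After projecting the estimator onto the convex hull of this family, the squared loss is at most $p\tau^2$. The bound in probability follows. This also covers $s\le s_0$ for any constant $s_0$.

For $s>s_0$, put $q=\lfloor p/2\rfloor$, $\theta=s/p^2\le1/2$ and $\tau^2=c_1\log(1/\theta)/n$, where $c_1\le1$. Let $L=I+\tau F$, with $F$ supported on the lower left $q\times q$ block. There its entries are independent, equal to $\pm1$ with probability $\theta/2$ each, and zero otherwise.

Fix an entry $(i,l)$ of the block and condition on the others. Let $f_1$ and $f_0$ be the densities of the data when $F_{il}=1$ and $F_{il}=0$. Under $f_1$ and given $\mathbf X_l$, the variable $\log(f_1/f_0)$ is Gaussian with mean $\tau^2\|\mathbf X_l\|^2/2$. Since $P(\|\mathbf X_l\|^2\le2n)\ge1/2$, the event $\{\theta f_1\le f_0\}$ has $f_1$-probability at least $1/4$. The Bayes risk for this entry is therefore at least

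$$\int_{\theta f_1\le f_0}\frac\theta2f_1\{\hat F_{il}^2+(\hat F_{il}-1)^2\}\ge\frac\theta{16}.$$

So $\Lambda=\|\hat F-F\|_F^2$ has mean at least $q^2\theta/16\ge s/144$.

We may assume $\|\hat F\|_F^2\le s$, since projection onto this ball does not increase the loss when $F$ has at most $s$ non-zero entries. Then $E\Lambda^2\le Cs^2$. The Paley–Zygmund inequality gives $P(\Lambda\ge s/288)\ge c_2$ for an absolute constant $c_2$.

It remains to restrict the prior to the parameter class. By Chebyshev's inequality, $F$ has more than $s$ non-zero entries with probability at most $1/s_0$. By [26], a $q\times q$ matrix with independent symmetric entries, bounded by one and of variance $\theta$, has expected norm at most $C(\sqrt{q\theta}+\sqrt{\log2q})$. The condition on $n$ then gives $P(\tau\|F\|>1-1/\kappa)\le C\sqrt{c_1}$. Outside these two events, $L$ belongs to the class. Choose $s_0$ and $c_1$ so that their total probability is below $c_2/2$. ∎

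## Proof of Proposition 3

Let $N$ be a large power of four, $p=N+1$ and $n=\lfloor N(\log N)^{3/2}\rfloor$. Let $v_1,\dots,v_N\in\{\pm1\}^N$ be the rows of a Hadamard matrix. Draw an index $J$ with $P(J=i)=w_i$, where $w_i=2/(N\log N)$ for $i\le\sqrt N$ and the other weights are equal. The latter are at least $1/N$.

Put $Y=\pm v_J/\sqrt{Nw_J}$ with an independent fair sign, and let $X=(Y,\zeta)$ with an independent $\zeta\sim N(0,1)$. Then $EX=0$, $\Sigma=I$ and $Ee^{Y_l^2}\le e+2/\log N$. So the marginals are uniformly sub-Gaussian.

The number of indices $i\le\sqrt N$ absent from the sample has mean $\sqrt N(1-w_1)^n\to\infty$. Its variance is at most its mean, because the absence indicators are negatively correlated. With probability tending to one, some $i$ is therefore absent, and then $\mathbf X(v_i,0)=0$.

The last column of $\mathbf X$ is almost surely outside the span of the others. So the unpenalized score of the last row has a minimizer $x^0$, and every $x^0+\tau(v_i,0)$ is also a minimizer. For large $\tau$, all off-diagonal entries of this vector exceed $\gamma\lambda$ in absolute value. It is then a local minimizer of $h$.

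For the other rows, Bernstein's inequality gives $2|S_{lj}|<\lambda\sqrt{S_{jj}}$ for all $l<j$, with probability tending to one. As in the proof of Theorem 2(c), $e_j/\sqrt{S_{jj}}$ is then a local minimizer. Letting $\tau\to\infty$ completes the proof. ∎

## Proof of Theorem 3

**(a)** For $m=0$, (8) gives $V\le Cp\lambda^2$. By Theorem 1, it suffices to bound $H_\lambda(\pi)/p$. We do this by constructing a sparse approximation of $L_\pi$.

*Step 1: remove the hubs.* Put $\Theta=\Sigma_\pi^{-1}$. Permuting the rows and columns of $L_{\pi_0}$ gives a matrix $F$ with $\Theta=F^\top F$, $\|F\|\le\kappa$ and $\bar dp$ non-zero entries. For $K\ge1$, let $\tilde F$ be obtained by setting to zero each row and each column of $F$ that has more than $K$ non-zero entries. Then $\|\tilde F\|\le\kappa$, and $F-\tilde F$ has rank at most $2\bar dp/K$. Define

$$\tilde\Theta=\tilde F^\top\tilde F,\qquad M=I-\kappa^{-2}\Theta,\qquad\tilde M=I-\kappa^{-2}\tilde\Theta,\qquad\eta=4\bar d/K .$$

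We have $0\preceq M\preceq rI$ with $r=1-\kappa^{-4}$, and $0\preceq\tilde M\preceq I$. The matrix $M-\tilde M$ has norm at most one and rank at most $\eta p$. Writing $\|\cdot\|_{(4)}$ for the $\ell_4$-norm of the singular values, we get

$$\|M-\tilde M\|_{(4)}\le(\eta p)^{1/4}.\tag{14}$$

*Step 2: expand the factor.* Let $\mathcal T$ extract the strictly lower triangular part of a matrix. It is a contraction in the Frobenius norm. By the Macaev–Gohberg–Krein theorem [21], there is an absolute constant $\tau\ge2$ such that $\|\mathcal T(Y)\|_{(4)}\le(\tau-1)\|Y\|_{(4)}$ for square matrices of every size.

Let $D$ be the diagonal part of $L_\pi$, and put $Z=L_\pi^{-1}D$. Then $Z$ is unit lower triangular, $\|Z\|\le\kappa^2$ and $\|D^{-1}\|\le\kappa$. The matrix $\Theta Z=L_\pi^\top D$ is upper triangular, so

$$Z=I+\mathcal T(MZ),\qquad L_\pi^\top=\Theta ZD^{-1}.$$

Starting from $Z_0=\tilde Z_0=I$, define

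$$Z_{i+1}=I+\mathcal T(MZ_i),\qquad\tilde Z_{i+1}=I+\mathcal T(\tilde M\tilde Z_i).$$

By induction, $\|Z-Z_t\|_F\le\kappa^2r^t\sqrt p$ and $\|Z_t\|_{(4)}\le\tau^tp^{1/4}$. Since $\|\tilde M\|\le1$, Hölder's inequality for Schatten norms gives

$$\|Z_{i+1}-\tilde Z_{i+1}\|_F\le\|Z_i-\tilde Z_i\|_F+\|M-\tilde M\|_{(4)}\|Z_i\|_{(4)} .$$

By (14), $\|Z_t-\tilde Z_t\|_F\le\tau^t\eta^{1/4}\sqrt p$. In the same way, $\|(\Theta-\tilde\Theta)Z\|_F\le\kappa^4\eta^{1/4}\sqrt p$. The matrix $G=\tilde\Theta\tilde Z_tD^{-1}$ therefore satisfies

$$\|L_\pi^\top-G\|_F\le C(r^t+\tau^t\eta^{1/4})\sqrt p .$$

*Step 3: count the entries.* The graph of $\tilde\Theta$ has degree at most $K^2$. Column $j$ of $G$ is supported within distance $t+1$ of $j$ in this graph. So $G$ has at most $p(K^2+1)^{t+1}$ non-zero entries. In $H_\lambda(\pi)$, bound each term by $\lambda^2$ on the support of $G^\top$, and by the squared entry elsewhere. This gives

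$$H_\lambda(\pi)/p\le\lambda^2(K^2+1)^{t+1}+C(r^t+\tau^t\eta^{1/4})^2.\tag{15}$$

Take $t=\lfloor c_3\psi\rfloor$ and $K=4\bar d(2\tau)^{4t}$, so that $\tau^t\eta^{1/4}=2^{-t}$. If $t=0$, the trivial bound $H_\lambda(\pi)\le\kappa^2p$ suffices. Otherwise, since $\psi\log\bar d\le\ell$ and $\psi^2\le\ell$, a small $c_3$ ensures

$$(t+1)\log(K^2+1)\le C(t\log\bar d+t^2)\le\ell .$$

The first term of (15) is then at most $e^{-\ell}\le e^{-\psi}$, and the second is at most $Ce^{-c\psi}$.

If the degrees are at most $d$, take $K=d+1$. Then $\tilde F=F$, so (15) holds with $\eta$ replaced by zero. Choose $t+1=\lfloor\ell/\log(K^2+1)\rfloor$, and use the trivial bound if this integer is zero. The second claim follows.

**(b)** We build a sparse layered network whose last layer depends weakly on every node of the first.

*Step 1: the network.* Let $t=\lceil4\psi\rceil$, and let $N=2^k$ be the largest power of two with

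$$N\le\frac{\lambda^{-2}e^{-2\psi}}{4(t+1)} .$$

The right side exceeds one for small $\lambda$, because $\psi\le\sqrt\ell$.

Partition $\{1,\dots,k\}$ into $t$ groups of size at most $\lceil k/t\rceil$. Let $U_i$ be the $k$-fold Kronecker product with factor $2^{-1/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ at the positions in group $i$, and $I_2$ elsewhere. Each $U_i$ is orthogonal, and all entries of $U=U_t\cdots U_1$ equal $\pm N^{-1/2}$. The number of non-zero entries in a row of $U_i$ is at most

$$2N^{1/t}\le2\exp\{(\log\bar d+\sqrt\ell)/2\}\le2\bar de^{2\psi}.$$

The last inequality is clear if $\log\bar d\ge\sqrt\ell$. Otherwise it follows from $\psi\ge\sqrt\ell/2$.

Let $c_4=\min\{1,1/(8C_1)\}$, with $C_1$ from Lemma 2, and define $\theta>0$ by

$$\theta^t=c_4(1-1/\kappa)^t\lambda\sqrt N .$$

Since $\lambda\sqrt N\le1$, we have $\theta\le1-1/\kappa$. With independent $\varepsilon_i\sim N(0,I_N)$, set

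$$Y_0=\varepsilon_0,\qquad Y_i=\theta U_iY_{i-1}+\varepsilon_i\quad(i=1,\dots,t).$$

In the natural ordering, the Cholesky factor differs from $I$ by a matrix of norm $\theta$. Its singular values therefore lie in $[1-\theta,1+\theta]\subset[\kappa^{-1},\kappa]$.

Take $\nu=\lfloor pe^{-2\psi}/\{4(t+1)N\}\rfloor$ independent copies of this block, and add independent standard Gaussian nodes to reach dimension $p$. Since $p\ge\lambda^{-2}$, we have $\nu\ge1$. The number of edges is at most $2\nu tN\bar de^{2\psi}\le\bar dp/2\le s$.

*Step 2: the ordering.* In each copy, let $\pi$ list $Y_0$ first, then $Y_t$, and then the other layers. Given $Y_0$,

$$Y_t\sim N(\theta^tUY_0,\;vI),\qquad v=\sum_{i=0}^{t-1}\theta^{2i}\in[1,\kappa].$$

For each node $j$ in a last layer, the row $x^*$ thus has exactly $N$ non-zero off-diagonal entries. Each has size $\theta^t/\sqrt{vN}\le c_4\lambda$. In the notation of Lemma 2, $T$ is empty and

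$$H=\|(x^*)'\|^2=\theta^{2t}/v\ge ce^{-C\psi}.$$

Here we used $t\le4\psi+1$ and $\lambda^2N\ge e^{-2\psi}/\{8(t+1)\}$.

*Step 3: the error.* On $\mathcal E$ we have $W_{jj}^2\le C\lambda^2=Ce^{-2\ell}$. For small $\lambda$ this is at most $H$, because $\psi\le\sqrt\ell$. Lemma 2 then gives $\lambda\|x'\|_1\le2C_1H$ for row $j$ of any regular fit. Consequently,

$$\|x-x^*\|^2\ge H-2\|(x^*)'\|_\infty\|x'\|_1\ge(1-4c_4C_1)H\ge H/2 .$$

There are $\nu N\ge pe^{-2\psi}/\{8(t+1)\}$ such rows. Summing over them gives $\|\hat L-L_\pi\|_F^2\ge cpe^{-C\psi}$. ∎
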